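\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfI}{\mathsf{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Non-Uniform Distributions on the Sphere: The von Mises--Fisher Rate-Distortion Function and the Critical Distortion under Squared Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lossy compression, under squared error, of sources that lie on the unit sphere of $\bbR^n$ and need not be uniform.
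First, we obtain the rate-distortion function of the von Mises--Fisher source for every dimension, concentration and positive distortion. Zero concentration gives the formula of Dytso and Cardone.
Second, for $n\ge2$, we show that every non-constant source on the sphere has a critical distortion $D_c$: at a positive distortion $D$ not exceeding the source variance, its rate-distortion function equals that of the uniform source minus a relative entropy exactly when $D\le D_c$. The critical distortion is positive if and only if the source has a strictly positive density that extends to an entire function of exponential type. It equals the variance if and only if the source is von Mises--Fisher.
Third, again for $n\ge2$, the source is successively refinable up to $D_c$, while strictly between $D_c$ and the variance every optimal reconstruction is carried by an analytic set of dimension at most $n-2$.
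\end{abstract}

\section{Introduction}

Let $\bbS=\{x\in\bbR^n:\|x\|=1\}$, and let $\sigma$ be the uniform probability measure on $\bbS$. The \emph{von Mises--Fisher} (vMF) distribution with parameter $\theta\in\bbR^n$ is
\begin{equation}
V_\theta(\rmd x)=\frac{\rme^{\langle\theta,x\rangle}}{Z_n(\|\theta\|)}\,\sigma(\rmd x),
\qquad Z_n(\kappa)=\int\rme^{\kappa x_1}\sigma(\rmd x).
\end{equation}
The norm $\|\theta\|$ is its \emph{concentration}, and $V_0=\sigma$.

In statistics, $V_\theta$ is the basic model for directional data, and it maximizes the entropy on $\bbS$ for a given mean~\cite{MJ}. In information theory, it arises as a posterior. The uniform distribution on a sphere achieves the capacity of the vector Gaussian channel under a small enough peak-power constraint~\cite{DAPS}, and given the channel output this input is vMF.

This paper concerns the rate-distortion function of $V_\theta$ and of other distributions on $\bbS$. The closest earlier result is by Dytso and Cardone~\cite[Thm.~1]{DC}, who found the exact function for $\sigma$ under squared error. Riegler, Koliander and B\"olcskei~\cite{RKB} gave lower bounds for sources with a density on the sphere, with the vMF source as an example. More recently, Zou, Hussein and Chen~\cite{ZHC} added a perception constraint and limited common randomness to the problem in~\cite{DC}, and Wu et al.~\cite{Wu} solved a generative problem with geodesic excess distortion on homogeneous manifolds. The exact formulas in both works are for uniform sources. For $n\ge2$, we are not aware of an earlier exact squared-error rate-distortion function for a non-uniform density on $\bbS$.

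Our converse is of the Shannon lower bound type. Such a bound is tight when a prescribed backward channel can generate the source~\cite{Berger,Csiszar}, and the work lies in deciding when it can. For a Gaussian source this is immediate, because Gaussian laws are closed under convolution. The vMF family is not closed under spherical convolution. We replace this property by a maximum principle for the equation $\Delta G=G$, which is satisfied by the Laplace transform of every measure on $\bbS$.

\subsection{Problem Statement}

Let $X\sim P$, where $P$ is a probability measure on $\bbS$ that is not a point mass. We study
\begin{equation}\label{eq:RD}
\sfR_n(D;P)=\inf_{P_{Y|X}:\ Y\in\bbR^n,\ \bbE\|X-Y\|^2\le D}I(X;Y),\qquad D>0.
\end{equation}
This function vanishes once $D$ reaches the variance $D_{\max}=1-\|\bbE X\|^2$, so we take $0<D\le D_{\max}$. For a sphere of radius $R$, replace $D$ by $D/R^2$. A pair $(X,Y)$ that attains~\eqref{eq:RD} is called \emph{optimal}.

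To recall the uniform case, for $0<D\le1$ put
\begin{equation}\label{eq:Psi}
f_n=\frac{Z_n'}{Z_n},\qquad
\kappa_D=f_n^{-1}\big(\sqrt{1-D}\big),\qquad
\Psi_n(D)=\kappa_D\sqrt{1-D}-\log Z_n(\kappa_D).
\end{equation}
In this notation, \cite[Thm.~1]{DC} states that $\sfR_n(D;\sigma)=\Psi_n(D)$.

Our first goal is to compute $\sfR_n(D;V_\theta)$ for all $n$, $\theta$ and $D$. Our second goal is to find all pairs $(P,D)$ for which the uniform formula survives in the form
\begin{equation}\label{eq:formula}
\sfR_n(D;P)=\Psi_n(D)-\KL(P\|\sigma),
\end{equation}
and to describe the optimal reconstruction when it does not.

\subsection{Outline and Contributions}

Section~\ref{sec:prelim} collects facts on Bessel functions and vMF mixtures. The results are in Section~\ref{sec:main}. Section~\ref{sec:vmf} gives the vMF rate-distortion function for all $n\ge1$. The remaining results are for $n\ge2$. Section~\ref{sec:crit} shows that~\eqref{eq:formula} holds exactly up to a critical distortion $D_c$, and that $D_c=D_{\max}$ only for vMF sources. Section~\ref{sec:low} characterizes the sources with $D_c>0$ and computes $D_c$ for three families. Section~\ref{sec:high} shows that for $D_c<D<D_{\max}$ an optimal reconstruction has a support of dimension at most $n-2$; we give no formula for the rate in that range. Section~\ref{sec:sr} treats successive refinement up to $D_c$, and vMF sources with Gaussian side information at both terminals. The theorems are proved in Sections~\ref{sec:p12}--\ref{sec:p4}, without using the results of~\cite{DC}.

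\subsection{Notation}

We write $\sfI_\nu$ for the modified Bessel function of the first kind, $(a)_k=a(a+1)\cdots(a+k-1)$, and $\KL$ for relative entropy. Rates are in nats. Densities and $L^2$ norms on $\bbS$ refer to $\sigma$.

\section{Preliminaries}\label{sec:prelim}

The functions in~\eqref{eq:Psi} have the classical expressions~\cite{MJ}
\begin{equation}\label{eq:Bessel}
Z_n(\kappa)=\Gamma\Big(\frac n2\Big)\Big(\frac2\kappa\Big)^{\frac n2-1}\sfI_{\frac n2-1}(\kappa),
\qquad f_n(\kappa)=\frac{\sfI_{\frac n2}(\kappa)}{\sfI_{\frac n2-1}(\kappa)}.
\end{equation}

For $n\ge2$, let $\cH_k$ be the space of spherical harmonics of degree $k$. We use the following standard facts~\cite{AH}. The spaces $\cH_k$ are mutually orthogonal, and their span is dense in $C(\bbS)$. A polynomial of degree $j$ restricts to an element of $\cH_0+\dots+\cH_j$. The dimension $d_k$ of $\cH_k$ grows at most polynomially in $k$. The reproducing kernel $z_k(\mu,u)$ of $\cH_k$ satisfies $|z_k|\le d_k$, and $\|H\|_\infty\le\sqrt{d_k}\,\|H\|_2$ for $H\in\cH_k$. Finally, the Funk--Hecke formula gives
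\begin{equation}\label{eq:FH}
\int H\,\rmd V_{\kappa u}=c_k(\kappa)H(u),\qquad
c_k(\kappa)=\frac{\sfI_{\frac n2-1+k}(\kappa)}{\sfI_{\frac n2-1}(\kappa)},
\qquad H\in\cH_k,\ u\in\bbS .
\end{equation}

\begin{lemma}\label{lem:bessel}
For $n\ge1$, the following statements hold.
\begin{enumerate}
\item The function $f_n$ is an increasing bijection from $[0,\infty)$ to $[0,1)$. For $u\in\bbS$, the mean of $V_{\kappa u}$ is $f_n(\kappa)u$, and
\begin{equation}\label{eq:KLV}
\KL(V_{\kappa u}\|\sigma)=\kappa f_n(\kappa)-\log Z_n(\kappa)=\int_0^{f_n(\kappa)}f_n^{-1}(t)\,\rmd t.
\end{equation}
\item The ratio $f_n(\kappa)/\kappa$ is strictly decreasing on $(0,\infty)$, and
\begin{equation}\label{eq:finv}
\frac{(n-1)t}{1-t^2}<f_n^{-1}(t)<\frac{nt}{1-t^2},\qquad 0<t<1.
\end{equation}
\item If $n\ge2$, then $c_k(\kappa)$ is nondecreasing in $\kappa$ and tends to $1$ as $\kappa\to\infty$. For $0\le\kappa_0<\kappa$,
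\begin{equation}\label{eq:ck}
c_k(\kappa)\ge\frac{(\kappa/2)^k}{(n/2)_k\,Z_n(\kappa)},\qquad
\frac{c_k(\kappa_0)}{c_k(\kappa)}\le\Big(\frac{\kappa_0}{\kappa}\Big)^k\frac{Z_n(\kappa)}{Z_n(\kappa_0)}.
\end{equation}
\end{enumerate}
\end{lemma}
These facts are known; Appendix~\ref{app:bessel} contains a short proof.

For $\kappa\ge0$, define the class of vMF mixtures with common concentration $\kappa$,
\begin{equation}
\cM_\kappa=\Big\{\int V_{\kappa u}\,Q(\rmd u):\ Q\text{ a probability measure on }\bbS\Big\}.
\end{equation}
We call $Q$ a \emph{mixing measure at level $\kappa$}. Members of $\cM_\kappa$ have bounded densities, and $\cM_0=\{\sigma\}$.

\begin{lemma}\label{lem:nest}
Let $0\le\kappa_0<\kappa$. Then $\cM_{\kappa_0}\subseteq\cM_\kappa$ for every $n\ge1$. If $n\ge2$, the following statements also hold.
\begin{enumerate}
\item A member of $\cM_\kappa$ has only one mixing measure at level $\kappa$.
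\item The series
\begin{equation}\label{eq:T}
T_{\kappa_0,\kappa}(\mu,u)=\sum_{k\ge0}\frac{c_k(\kappa_0)}{c_k(\kappa)}\,z_k(\mu,u)
\end{equation}
converges uniformly on $\bbS\times\bbS$, is a probability density in $u$, and satisfies
\begin{equation}\label{eq:split}
V_{\kappa_0\mu}=\int V_{\kappa u}\,T_{\kappa_0,\kappa}(\mu,u)\,\sigma(\rmd u).
\end{equation}
\end{enumerate}
In particular, for $n\ge2$, the mixing measure at level $\kappa$ of a member of $\cM_{\kappa_0}$ has a density.
\end{lemma}
The proof is in Appendix~\ref{app:nest}.

\begin{rem}
The substance of Lemma~\ref{lem:nest} is classical. Up to normalization, \eqref{eq:T} is the exit density from a ball of Brownian motion killed at rate $1/2$, whose harmonic coefficients were computed by Wendel~\cite{Wendel}. The link between such exit laws and the vMF family appears in Kent~\cite{Kent} and Pitman and Yor~\cite{PY}. Our contribution is its use in source coding.
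\end{rem}

\noindent\textbf{Example.} For $n=2$, if $\phi$ is the angle between $\mu$ and $u$, then
\begin{equation}
T_{\kappa_0,\kappa}(\mu,u)=1+2\,\frac{\sfI_0(\kappa)}{\sfI_0(\kappa_0)}\sum_{k\ge1}\frac{\sfI_k(\kappa_0)}{\sfI_k(\kappa)}\cos(k\phi).
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Expression for $\sfR_n(D;V_\theta)$}\label{sec:vmf}

We begin with the vMF source. The proof is given in Section~\ref{sec:p12}.

\begin{theorem}\label{thm:vmf}
Let $n\ge1$, $\kappa_0\ge0$ and $\mu\in\bbS$, and let $X\sim V_{\kappa_0\mu}$, so that $D_{\max}=1-f_n(\kappa_0)^2$. For all $0<D\le D_{\max}$,
\begin{equation}\label{eq:vmf}
\sfR_n(D;V_{\kappa_0\mu})=\Psi_n(D)-\Psi_n(D_{\max})=\int_{f_n(\kappa_0)}^{\sqrt{1-D}}f_n^{-1}(t)\,\rmd t .
\end{equation}
If $n\ge2$ and $D<D_{\max}$, the optimal pair is unique in law. It is given by $Y=\sqrt{1-D}\,U$, where $U\in\bbS$ has density $T_{\kappa_0,\kappa_D}(\mu,\cdot)$ and $X$ has law $V_{\kappa_DU}$ given $U$.
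\end{theorem}

The case $\kappa_0=0$ is \cite[Thm.~1]{DC}. For $n=3$ and $\kappa\ge\kappa_0>0$, the curve~\eqref{eq:vmf} has the elementary parametrization
\begin{equation}
D=1-\Big(\coth\kappa-\frac1\kappa\Big)^2,\qquad
\sfR_3=\kappa\coth\kappa-\kappa_0\coth\kappa_0-\log\frac{\kappa_0\sinh\kappa}{\kappa\sinh\kappa_0}.
\end{equation}
Integrating~\eqref{eq:finv} extends the Gaussian comparison in \cite[Prop.~1]{DC} to every concentration, with the same constants.

\begin{corollary}
In the setting of Theorem~\ref{thm:vmf},
\begin{equation}
\frac{n-1}{2}\log\frac{D_{\max}}{D}\le\sfR_n(D;V_{\kappa_0\mu})\le\frac n2\log\frac{D_{\max}}{D}.
\end{equation}
\end{corollary}

\subsection{Arbitrary Sources and the Critical Distortion}\label{sec:crit}

For the rest of Section~\ref{sec:main}, we assume that $n\ge2$. Define
\begin{equation}
\kappa_c=\inf\{\kappa\ge0:P\in\cM_\kappa\},\qquad D_c=1-f_n(\kappa_c)^2,
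\end{equation}
with $\kappa_c=\infty$ and $D_c=0$ if the set is empty. The next result is also proved in Section~\ref{sec:p12}.

\begin{theorem}\label{thm:crit}
Let $n\ge2$, and let $P$ be a probability measure on $\bbS$ that is not a point mass. For $0<D\le D_{\max}$,
\begin{equation}\label{eq:SLB}
\sfR_n(D;P)\ge\Psi_n(D)-\KL(P\|\sigma),
\end{equation}
with equality if and only if $D\le D_c$. Moreover, $D_c\le D_{\max}$, and $D_c=D_{\max}$ if and only if $P$ is a vMF distribution.
\end{theorem}

Thus Theorem~\ref{thm:vmf} covers all the sources for which~\eqref{eq:formula} holds over the whole distortion range.

\subsection{Low-Distortion Regime}\label{sec:low}

We next decide which sources satisfy~\eqref{eq:formula} at some positive distortion. An entire function $F$ on $\mathbb C^n$ is of \emph{exponential type} if $|F(\zeta)|\le C\rme^{\tau\|\zeta\|}$ for some $C,\tau>0$ and all $\zeta$.

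\begin{theorem}\label{thm:low}
Under the assumptions of Theorem~\ref{thm:crit}, $D_c>0$ if and only if $P$ has a density that is strictly positive on $\bbS$ and is the restriction to $\bbS$ of an entire function of exponential type.
\end{theorem}

The proof is in Section~\ref{sec:p3}. Mixtures of vMF laws are known to approximate every continuous density~\cite{NK}, whereas Theorem~\ref{thm:low} concerns exact representation with a single concentration. It applies to every strictly positive polynomial density. Hence the sources whose rate-distortion function is given exactly by~\eqref{eq:formula} at all small distortions are dense in $L^1$ among all densities.

\begin{corollary}\label{cor:ex}
Let $n\ge2$.
\begin{enumerate}
\item If $P=\sum_{i=1}^mw_iV_{\theta_i}$ with all $w_i>0$, then $D_c=1-f_n(\max_i\|\theta_i\|)^2$.
\item If $P$ has density $1+\langle b,x\rangle$ with $\|b\|<1$, then $D_c=1-\|b\|^2$.
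\item If $P$ has a Fisher--Bingham density, proportional to $\exp(\langle\theta,x\rangle+x^\top Ax)$ with $A$ symmetric and not a multiple of the identity, then $D_c=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
1) Let $\kappa=\max_i\|\theta_i\|$; the case $\kappa=0$ is trivial. By Lemma~\ref{lem:nest}, $P\in\cM_\kappa$, and its unique mixing measure has an atom at $\theta_i/\kappa$ for a maximizing index $i$. If $P$ belonged to $\cM_{\kappa_0}$ with $\kappa_0<\kappa$, this measure would have a density. Hence $\kappa_c=\kappa$.

2) By~\eqref{eq:FH} and $c_1=f_n$, a mixing measure at level $\kappa>0$ must be $(1+\langle b,u\rangle/f_n(\kappa))\sigma(\rmd u)$. This is a probability measure, and then it generates $P$, exactly when $f_n(\kappa)\ge\|b\|$.

3) Take orthonormal eigenvectors $e_1,e_2$ of $A$ with eigenvalues $a_1>a_2$, and put $x(\phi)=e_1\cos\phi+e_2\sin\phi$. An entire extension $F$ of the density agrees with the given exponential at $x(\phi)$ for real $\phi$, hence for complex $\phi$. As $t\to\infty$, this gives
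\begin{equation}
\log|F(x(\mathrm it))|=(a_1-a_2)\sinh^2t+O(\rme^t),
\end{equation}
while $\|x(\mathrm it)\|\le\rme^t$. So $F$ is not of exponential type, and Theorem~\ref{thm:low} applies.
\end{proof}

\subsection{High-Distortion Regime}\label{sec:high}

The optimal reconstruction loses a dimension as $D$ crosses $D_c$. The following theorem is proved in Section~\ref{sec:p4}.

\begin{theorem}\label{thm:high}
Under the assumptions of Theorem~\ref{thm:crit}, the following statements hold.
\begin{enumerate}
\item If $0<D<D_c$, the optimal pair is unique in law, and $Y$ has a density on the sphere of radius $\sqrt{1-D}$.
\item If $D_c<D<D_{\max}$, then for every optimal pair the support of $Y$ is contained in a compact real-analytic subset of $\bbR^n$ of dimension at most $n-2$. For $n=2$, the support is finite.
\end{enumerate}
\end{theorem}

For scalar sources, Rose~\cite{Rose} used analyticity of the optimality conditions to show that the reconstruction becomes discrete when the Shannon lower bound is not tight. Theorem~\ref{thm:high} is a counterpart on the sphere. In $\bbR^n$, analyticity alone gives only the dimension bound $n-1$, and the proof has to exclude hypersurfaces.

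\begin{rem}
The bound $n-2$ is attained. If $P$ is uniform on an equator of $\bbS$, then $D_c=0$ and $D_{\max}=1$. Projecting $Y$ on the equatorial hyperplane increases neither rate nor distortion. So for $0<D<1$, the case $\kappa_0=0$ in dimension $n-1$ gives an optimal $Y$ that is uniform on a sphere of dimension $n-2$.
\end{rem}

\subsection{Successive Refinement and Side Information}\label{sec:sr}

We call a source \emph{successively refinable} at given distortions if optimal reconstructions for them can be arranged in a Markov chain. This is the criterion of Koshelev~\cite{Koshelev} and Equitz and Cover~\cite{EC} for multistage coding without rate loss.

\begin{prop}
Let $n\ge2$ and $D_c\ge D_1>\dots>D_m>0$. There is a Markov chain $Y_1\to\dots\to Y_m\to X$ with $X\sim P$ in which $(X,Y_j)$ is optimal at distortion $D_j$ for every $j$. In particular, the uniform source and all vMF sources are successively refinable on $(0,D_{\max}]$.
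\end{prop}
\begin{proof}
Put $\kappa_j=\kappa_{D_j}$, so that $\kappa_c\le\kappa_1<\dots<\kappa_m$. By~\eqref{eq:interval} below, $P\in\cM_{\kappa_1}$. Draw $U_1$ from a mixing measure of $P$ at level $\kappa_1$. Draw $U_{j+1}$ from the density $T_{\kappa_j,\kappa_{j+1}}(U_j,\cdot)$, and finally draw $X$ from $V_{\kappa_mU_m}$. Backward induction with~\eqref{eq:split} shows that $X$ has law $V_{\kappa_jU_j}$ given $U_j$. Thus $X\sim P$, and $Y_j=\sqrt{1-D_j}\,U_j$ is optimal by Lemma~\ref{lem:conv} below. (If $D_1=1$, then $Y_1=0$ is trivially optimal.)
\end{proof}

Gaussian observations keep the source in the vMF family. This leads to a reverse water-filling formula when the observation is known at both terminals.

\begin{prop}
Let $n\ge2$, $X\sim V_\theta$ and $W=\sqrt s\,X+N$, where $s>0$ and $N$ is an independent standard Gaussian vector. Put $e(W)=1-f_n(\|\theta+\sqrt s\,W\|)^2$. For $0<D<\bbE\,e(W)$, let $\delta\in(0,1)$ solve $\bbE\min\{\delta,e(W)\}=D$. Then
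\begin{equation}
\inf_{P_{Y|X,W}:\ \bbE\|X-Y\|^2\le D}I(X;Y|W)=\bbE\big[\Psi_n(\min\{\delta,e(W)\})-\Psi_n(e(W))\big].
\end{equation}
\end{prop}
\begin{proof}
Since $\|x\|$ is constant on $\bbS$, the law of $X$ given $W=w$ is $V_{\theta+\sqrt s\,w}$. By Theorem~\ref{thm:vmf}, its rate-distortion function is $r_w(d)=\Psi_n(\min\{d,e(w)\})-\Psi_n(e(w))$. The function $\Psi_n=\sfR_n(\cdot\,;\sigma)$ is convex and decreasing. So, with $\lambda=-\Psi_n'(\delta)>0$, the sum $r_w(d)+\lambda d$ is smallest at $d=\min\{\delta,e(w)\}$. Applying this to $d=\bbE[\|X-Y\|^2\mid W=w]$ and averaging over $w$ gives the lower bound. It is attained by the pairs of Theorem~\ref{thm:vmf} at the minimizing distortions, which depend measurably on $w$.
\end{proof}

\section{Proof of Theorems~\ref{thm:vmf} and~\ref{thm:crit}}\label{sec:p12}

The three lemmas of this section hold for all $n\ge1$. For $\lambda>0$, let
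\begin{equation}
N_\lambda(y)=\int\rme^{-\lambda\|x-y\|^2}\sigma(\rmd x)=\rme^{-\lambda(1+\|y\|^2)}Z_n(2\lambda\|y\|),
\end{equation}
and observe that
\begin{equation}\label{eq:tilt}
V_{2\lambda y}(\rmd x)=\frac{\rme^{-\lambda\|x-y\|^2}}{N_\lambda(y)}\,\sigma(\rmd x).
\end{equation}
We first locate the maximizers of $N_\lambda$, the function that also drives the proof in~\cite{DC}.

\begin{lemma}\label{lem:max}
Let $\kappa>0$, $\rho=f_n(\kappa)$ and $\lambda=\kappa/(2\rho)$. The maximizers of $N_\lambda$ are exactly the points with $\|y\|=\rho$.
\end{lemma}
\begin{proof}
The derivative of $\log N_\lambda$ with respect to $t=\|y\|>0$ is
\begin{equation}\label{eq:der}
2\lambda\big(f_n(2\lambda t)-t\big)=4\lambda^2t\left(\frac{f_n(2\lambda t)}{2\lambda t}-\frac{f_n(\kappa)}{\kappa}\right).
\end{equation}
Since $2\lambda\rho=\kappa$, Lemma~\ref{lem:bessel} shows that this is positive for $t<\rho$ and negative for $t>\rho$.
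\end{proof}

This yields a converse together with its equality case.

\begin{lemma}\label{lem:conv}
Let $0<D<1$, $\rho=\sqrt{1-D}$ and $\KL(P\|\sigma)<\infty$. If $X\sim P$ and $\bbE\|X-Y\|^2\le D$, then
\begin{equation}
I(X;Y)\ge\Psi_n(D)-\KL(P\|\sigma).
\end{equation}
Equality holds if and only if $Y=\rho U$ with $U\in\bbS$ and $X$ has law $V_{\kappa_DU}$ given $U$. Every pair of this form has distortion $D$.
\end{lemma}
\begin{proof}
Put $\kappa=\kappa_D$ and $\lambda=\kappa/(2\rho)$. Then
\begin{align}
I(X;Y)+\KL(P\|\sigma)
&\overset{\rm(a)}{=}\bbE\,\KL(P_{X|Y}\|\sigma)\\
&\overset{\rm(b)}{=}\bbE\,\KL(P_{X|Y}\|V_{2\lambda Y})-\lambda\bbE\|X-Y\|^2-\bbE\log N_\lambda(Y)\\
&\overset{\rm(c)}{\ge}-\lambda(1-\rho^2)+\lambda(1+\rho^2)-\log Z_n(\kappa)\\
&=\kappa\rho-\log Z_n(\kappa)=\Psi_n(D).
\end{align}
Here (a) is the chain rule. Step (b) uses~\eqref{eq:tilt}; the last two expectations are finite because $\bbE\|Y\|^2<\infty$. Step (c) uses the nonnegativity of relative entropy, the distortion constraint, and Lemma~\ref{lem:max}.

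Equality in (c) forces $\|Y\|=\rho$ and $P_{X|Y}=V_{2\lambda Y}=V_{\kappa Y/\rho}$ almost surely. Conversely, these conditions give $\bbE[X|Y]=Y$ by Lemma~\ref{lem:bessel}. The distortion is then $1-\rho^2=D$, and (c) is an equality.
\end{proof}

\begin{lemma}\label{lem:exist}
For every $D>0$, an optimal pair exists.
\end{lemma}
\begin{proof}
Projecting $Y$ on the closed unit ball $B$ increases neither the distortion nor the mutual information. The laws on $\bbS\times B$ with first marginal $P$ and distortion at most $D$ form a nonempty weakly compact set, and mutual information is weakly lower semicontinuous.
\end{proof}

If $\KL(P\|\sigma)=\infty$, then~\eqref{eq:SLB} is strict and $P$ lies in no $\cM_\kappa$. If $D=1$, then $\sfR_n(1;P)=\Psi_n(1)=0$ and $\kappa_D=0$, so~\eqref{eq:SLB} holds, with equality only for $P=\sigma$. In all other cases Lemmas~\ref{lem:conv} and~\ref{lem:exist} apply. Altogether, \eqref{eq:SLB} always holds, and
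\begin{equation}\label{eq:iff}
\sfR_n(D;P)=\Psi_n(D)-\KL(P\|\sigma)\quad\Longleftrightarrow\quad P\in\cM_{\kappa_D}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:vmf}]
The condition $D\le D_{\max}$ means that $\kappa_D\ge\kappa_0$. Hence $V_{\kappa_0\mu}\in\cM_{\kappa_D}$ by Lemma~\ref{lem:nest}. Now~\eqref{eq:iff} and~\eqref{eq:KLV} give~\eqref{eq:vmf}. For $n\ge2$ and $D<D_{\max}$, the equality case of Lemma~\ref{lem:conv} says that the optimal pairs correspond to the mixing measures at level $\kappa_D$. By Lemma~\ref{lem:nest}, the only such measure has density $T_{\kappa_0,\kappa_D}(\mu,\cdot)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Suppose that $\kappa_c<\infty$. Take levels $\kappa_j\to\kappa_c$ at which $P$ has mixing measures $Q_j$. Along a subsequence, $Q_j$ converges weakly to some $Q$. The density of $V_{\kappa u}$ is jointly continuous in $(\kappa,u,x)$, so $Q$ is a mixing measure of $P$ at level $\kappa_c$. With Lemma~\ref{lem:nest}, we obtain
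\begin{equation}\label{eq:interval}
P\in\cM_\kappa\quad\Longleftrightarrow\quad\kappa\ge\kappa_c .
\end{equation}
This is also true when $\kappa_c=\infty$. By~\eqref{eq:iff}, equality in~\eqref{eq:SLB} is therefore equivalent to $D\le D_c$.

If $\kappa_c=\infty$, then $D_c=0<D_{\max}$. Otherwise, let $U\sim Q$. Then
\begin{equation}
\|\bbE X\|=f_n(\kappa_c)\,\|\bbE U\|\le f_n(\kappa_c),
\end{equation}
that is, $D_c\le D_{\max}$. Equality requires that $\kappa_c=0$ or that $U$ be constant, and in both cases $P$ is vMF. Conversely, if $P=V_\theta$, then $\kappa_c\le\|\theta\|$ and so $D_c\ge D_{\max}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:low}}\label{sec:p3}

If $D_c>0$, then $P\in\cM_\kappa$ for some $\kappa$. Its density is the restriction of $Z_n(\kappa)^{-1}\int\rme^{\kappa u^\top\zeta}Q(\rmd u)$, which is entire of exponential type and strictly positive on $\bbR^n$.

For the converse, let the density $p>0$ be the restriction of an entire function $F$ with $|F(\zeta)|\le C\rme^{\tau\|\zeta\|}$. Let $p_k$ be the projection of $p$ on $\cH_k$. We first show that $p$ can be deconvolved.

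\begin{lemma}\label{lem:sum}
With $\kappa_1=4\rme\tau$, we have $\sum_{k\ge0}\|p_k\|_\infty/c_k(\kappa_1)<\infty$.
\end{lemma}
\begin{proof}
Put $a=\rme\tau$, and write $F=\sum_jF_j$ with $F_j$ a homogeneous polynomial of degree $j$. For $x\in\bbS$ and $j\ge1$, Cauchy's estimate for $t\mapsto F(tx)$ on the circle $|t|=j/\tau$ gives
\begin{equation}
|F_j(x)|\le C\,(a/j)^j\le C\,a^j/j! ,
\end{equation}
and also $|F_0|\le C$. Since $F_j$ is orthogonal to $\cH_k$ for $j<k$,
\begin{equation}
\|p_k\|_\infty\le\sqrt{d_k}\,\|p_k\|_2\le C\sqrt{d_k}\sum_{j\ge k}\frac{a^j}{j!}\le C\rme^a\sqrt{d_k}\,\frac{a^k}{k!}.
\end{equation}
By the first bound in~\eqref{eq:ck},
\begin{equation}
\frac{\|p_k\|_\infty}{c_k(\kappa_1)}\le C\rme^aZ_n(\kappa_1)\,\sqrt{d_k}\,\frac{(n/2)_k}{k!}\,2^{-k}.
\end{equation}
Both $d_k$ and $(n/2)_k/k!$ grow at most polynomially, so the series converges.
\end{proof}

For $\kappa\ge\kappa_1$, Lemma~\ref{lem:bessel} gives $c_k(\kappa_1)\le c_k(\kappa)\le1$. Hence the series $p=\sum_kp_k$ and
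\begin{equation}
q_\kappa=\sum_{k\ge0}\frac{p_k}{c_k(\kappa)}
\end{equation}
converge uniformly. By dominated convergence,
\begin{equation}
\|q_\kappa-p\|_\infty\le\sum_{k\ge0}\|p_k\|_\infty\Big(\frac1{c_k(\kappa)}-1\Big)\longrightarrow0\qquad(\kappa\to\infty).
\end{equation}
Since $\min_\bbS p>0$, we have $q_\kappa>0$ for large $\kappa$. Also $\int q_\kappa\,\rmd\sigma=1$. By~\eqref{eq:FH}, the mixture $\int V_{\kappa u}\,q_\kappa(u)\,\sigma(\rmd u)$ gives every spherical harmonic the same integral as $P$ does, so it equals $P$. Thus $\kappa_c<\infty$ and $D_c>0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:high}}\label{sec:p4}

If $0<D<D_c$, then $\kappa_D>\kappa_c$. The first statement therefore follows from~\eqref{eq:interval} and Lemmas~\ref{lem:nest} and~\ref{lem:conv}.

For the second statement, fix $0<D<D_{\max}$ and an optimal pair $(X,Y)$, and let $Q$ be the law of $Y$. We start from the optimality conditions of Csisz\'ar~\cite{Csiszar}, whose short derivation we include.

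\begin{lemma}\label{lem:kkt}
We have $\bbE\|X-Y\|^2=D$. Moreover, there are $\lambda>0$ and a finite positive measure $\gamma$ on $\bbS$ such that
\begin{equation}\label{eq:joint}
P_{XY}(\rmd x,\rmd y)=\rme^{-\lambda\|x-y\|^2}\gamma(\rmd x)\,Q(\rmd y),
\end{equation}
and the function $g(y)=\int\rme^{-\lambda\|x-y\|^2}\gamma(\rmd x)$ satisfies $g\le1$ on $\bbR^n$ and $g=1$ on the support of $Q$.
\end{lemma}
\begin{proof}
A reconstruction independent of $X$ has distortion at least $D_{\max}$, so $\sfR_n(D;P)>0=\sfR_n(D_{\max};P)$. The convex function $\sfR_n(\cdot\,;P)$ thus has a supporting line at $D$ with slope $-\lambda<0$. It follows that our pair has distortion $D$ and minimizes $L=I(X;Y)+\lambda\bbE\|X-Y\|^2$ over all channels.

For a probability measure $Q'$ on $\bbR^n$, define
\begin{equation}
q_{Q'}(x)=\int\rme^{-\lambda\|x-y\|^2}Q'(\rmd y),\qquad
W_{Q'}(\rmd y|x)=\frac{\rme^{-\lambda\|x-y\|^2}}{q_{Q'}(x)}\,Q'(\rmd y).
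\end{equation}
The function $q_{Q'}$ is continuous and positive on $\bbS$. The mutual information of $W_{Q'}$ is at most $\bbE\,\KL(W_{Q'}(\cdot|X)\|Q')$, so this channel has $L\le-\bbE\log q_{Q'}(X)$. Our pair has
\begin{equation}
L=\bbE\,\KL\big(P_{Y|X}\|W_Q(\cdot|X)\big)-\bbE\log q_Q(X).
\end{equation}
By minimality, $P_{Y|X}=W_Q$, and $Q$ maximizes $\bbE\log q_{Q'}(X)$ over $Q'$. The first fact is~\eqref{eq:joint} with $\gamma=P/q_Q$. Differentiating along $Q'=(1-\epsilon)Q+\epsilon\delta_y$ at $\epsilon=0^+$, the second fact gives $g(y)\le1$. Finally, $g$ is continuous and $\int g\,\rmd Q=1$, so $g=1$ on the support of $Q$.
\end{proof}

Let $K=\{y\in\bbR^n:g(y)=1\}$. The function $g$ is real-analytic and vanishes at infinity. So $K$ is a compact real-analytic set of dimension at most $n-1$, and it contains the support of $Q$. The main step is that $K$ can enclose a region only when~\eqref{eq:formula} holds.

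\begin{lemma}\label{lem:rigid}
If $\bbR^n\setminus K$ has a bounded connected component, then $D\le D_c$.
\end{lemma}
\begin{proof}
Let $\Omega$ be such a component, so that $\partial\Omega\subseteq K$. Put
\begin{equation}
G(y)=\rme^{\lambda(1+\|y\|^2)}g(y)=\int\rme^{2\lambda\langle x,y\rangle}\gamma(\rmd x),\qquad
v_{ij}=y_i\partial_jG-y_j\partial_iG .
\end{equation}
Since $\gamma$ is carried by $\bbS$, we have $\Delta G=4\lambda^2G$. The Laplacian commutes with rotations, so also $\Delta v_{ij}=4\lambda^2v_{ij}$.

Every point of $K$ maximizes $g$. Hence $\nabla G(y)=2\lambda G(y)\,y$ on $K$, and $v_{ij}=0$ on $\partial\Omega$. The equation for $v_{ij}$ excludes both a positive maximum and a negative minimum inside $\Omega$. Thus $v_{ij}=0$ on $\Omega$ and, by analyticity, on $\bbR^n$.

It follows that $G$ is invariant under $SO(n)$. A finite measure on $\bbS$ is determined by its Laplace transform, so $\gamma$ is invariant as well. As $n\ge2$, this means that $\gamma=c\sigma$ with $c>0$. Consequently $g=cN_\lambda$, and $K$ is the set of maximizers of $N_\lambda$.

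The set $\partial\Omega$ contains a point $y_0\ne0$. Put $\rho=\|y_0\|$ and $\kappa=2\lambda\rho$. The radial derivative of $\log N_\lambda$ at $y_0$, namely $2\lambda(f_n(\kappa)-\rho)$, vanishes. So $\rho=f_n(\kappa)$ and $\lambda=\kappa/(2\rho)$, and Lemma~\ref{lem:max} gives $K=\{\|y\|=\rho\}$. By~\eqref{eq:tilt} and~\eqref{eq:joint}, the law of $X$ given $Y$ is $V_{\kappa Y/\rho}$. Hence $P\in\cM_\kappa$ and $D=\bbE\|X-Y\|^2=1-f_n(\kappa)^2\le D_c$.
\end{proof}

We finish with two classical results on a nonempty compact real-analytic set $K\subset\bbR^n$ of dimension $m$. First, $K$ is homeomorphic to a finite simplicial complex of dimension $m$~\cite{Loj}. Second, $K$ carries a fundamental class modulo $2$, so that $H_m(K;\mathbb Z/2)\ne0$~\cite{BH}.

Suppose that $m=n-1\ge1$. By Alexander duality, the complement of $K$ in the one-point compactification of $\bbR^n$ is disconnected. A component that misses the point at infinity is a bounded component of $\bbR^n\setminus K$. Lemma~\ref{lem:rigid} rules this out when $D>D_c$. Hence $m\le n-2$ in that case. For $n=2$, the set $K$ is a finite complex of dimension $0$, that is, a finite set. \hfill$\square$

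\appendices

\section{Proof of Lemma~\ref{lem:bessel}}\label{app:bessel}

\subsection{First Statement}
The numbers $f_n(\kappa)$ and $f_n'(\kappa)$ are the mean and the variance of $\langle u,X\rangle$ for $X\sim V_{\kappa u}$. Hence $f_n(0)=0$ and $f_n'>0$. Also $f_n(\kappa)\to1$, because $V_{\kappa u}$ concentrates at $u$ as $\kappa\to\infty$. By symmetry, the mean of $V_{\kappa u}$ is parallel to $u$. The first equality in~\eqref{eq:KLV} follows from the definition of $V_{\kappa u}$. The two sides of the second vanish at $\kappa=0$ and have the same derivative $\kappa f_n'(\kappa)$.

\subsection{Second Statement}
The function $\theta\mapsto Z_n(\|\theta\|)=\int\rme^{\langle\theta,x\rangle}\sigma(\rmd x)$ equals its own Laplacian. In radial form, this reads
\begin{equation}
f_n'=1-f_n^2-(n-1)f_n/\kappa .
\end{equation}
Since $f_n'>0$, we get $\kappa(1-f_n^2)>(n-1)f_n$, which is the lower bound in~\eqref{eq:finv}. Next, put
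\begin{equation}
w=\kappa\,(f_n/\kappa)'=1-f_n^2-nf_n/\kappa .
\end{equation}
Then $(\kappa^nw)'=-2\kappa^nf_nf_n'<0$, and $\kappa^nw\to0$ as $\kappa\to0$. Thus $w<0$. This proves both the monotonicity of $f_n/\kappa$ and the upper bound in~\eqref{eq:finv}.

\subsection{Third Statement}
By~\eqref{eq:Bessel},
\begin{equation}
c_k(\kappa)=\prod_{j=0}^{k-1}f_{n+2j}(\kappa)=\frac{(\kappa/2)^k}{(n/2)_k}\,\frac{Z_{n+2k}(\kappa)}{Z_n(\kappa)} .
\end{equation}
The product form gives the monotonicity and the limit. The last form gives~\eqref{eq:ck}, since $Z_{n+2k}$ is increasing on $[0,\infty)$ and $Z_{n+2k}(0)=1$.

\section{Proof of Lemma~\ref{lem:nest}}\label{app:nest}

Let $\mathcal C\subset C(\bbS)$ be the convex cone of functions $x\mapsto\int\rme^{\kappa\langle u,x\rangle}\nu(\rmd u)$, where $\nu$ is a finite positive measure on $\bbS$. Such a function has $\sigma$-integral $Z_n(\kappa)\nu(\bbS)$. So along a convergent sequence in $\mathcal C$ the measures have bounded mass, and a weak subsequential limit represents the limit function. Hence $\mathcal C$ is closed.

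Fix $\mu\in\bbS$, and suppose that $\rme^{\kappa_0\langle\mu,\cdot\rangle}\notin\mathcal C$. By the Hahn--Banach and Riesz theorems, there is a finite signed measure $\eta$ on $\bbS$ whose Laplace transform $G(\theta)=\int\rme^{\langle\theta,x\rangle}\eta(\rmd x)$ satisfies
\begin{equation}
G(\theta)\ge0\ \text{ for }\|\theta\|=\kappa,\qquad G(\kappa_0\mu)<0 .
\end{equation}
The minimum of $G$ on the ball $\|\theta\|\le\kappa$ is then negative and is attained at an interior point. At that point $\Delta G\ge0>G$. This is impossible, because $\|x\|=1$ on $\bbS$ implies $\Delta G=G$.

Therefore $\rme^{\kappa_0\langle\mu,\cdot\rangle}\in\mathcal C$, and normalizing gives $V_{\kappa_0\mu}\in\cM_\kappa$. The set $\cM_\kappa$ is convex and weakly compact, being a continuous affine image of the probability measures on $\bbS$. It thus contains all mixtures of the laws $V_{\kappa_0\mu}$, that is, $\cM_{\kappa_0}\subseteq\cM_\kappa$.

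Now let $n\ge2$. If $Q$ is a mixing measure of $P$ at level $\kappa$, then~\eqref{eq:FH} gives
\begin{equation}
\int H\,\rmd Q=\frac1{c_k(\kappa)}\int H\,\rmd P,\qquad H\in\cH_k .
\end{equation}
These integrals determine $Q$, which proves uniqueness. For $P=V_{\kappa_0\mu}$, they equal $H(\mu)\,c_k(\kappa_0)/c_k(\kappa)$. The series~\eqref{eq:T} converges uniformly by~\eqref{eq:ck} and $|z_k|\le d_k$, and $T_{\kappa_0,\kappa}(\mu,\cdot)\,\sigma$ has the same integrals. It therefore equals $Q$. This shows that $T_{\kappa_0,\kappa}(\mu,\cdot)$ is a probability density and proves~\eqref{eq:split}. Integrating~\eqref{eq:split} against a mixing measure at level $\kappa_0$ gives the last claim. \hfill$\square$

\end{document}
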